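\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\reals{\mathbb{R}}
\def\dist{\mathrm{dist}}
\def\Ex{\mathrm{E}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cQ{\mathcal{Q}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}

\begin{document}
\title{A short proof of the efficiency of vehicle routing with no communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we consider two policies of Arsie and Frazzoli for a team of agents that must visit randomly generated targets in the plane. Under both, an idle agent waits at the median of the targets it has served. We give a short proof of their theorem that, in light load, the system time converges to a critical value of the multi-median function. The proof rests on one inequality: up to sampling error, the expected wait of the next target is at most the average wait of the preceding ones. The average wait is therefore almost a supermartingale, and near equality forces each agent to be near the median of its Voronoi region. We treat both the zero-load limit and the long-run behavior at a fixed small arrival rate.
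\end{abstract}

\section{Introduction}
Many tasks for teams of mobile robots consist of responding to requests that appear at random places and times. When requests are rare, the main design question is where the agents should wait. The best positions minimize the expected distance from a request to the nearest agent, known as the multi-median function~\cite{BvR}.

Arsie and Frazzoli~\cite{AF} proposed two policies by which agents can learn such positions without exchanging messages and without knowing the distribution of the requests; see also the later article~\cite{ASF}. Their main result, \cite[Theorem 16]{AF}, states that under either policy the system time converges to a critical point, with high probability as the arrival rate tends to zero. Their argument follows the individual agents. It estimates the motion of a Fermat--Torricelli point under the addition of a target, and then addresses in turn the convergence of these points, of their Voronoi regions, and of their Weber functions, and the fairness of the policies.

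In this paper we follow a single number instead, the average waiting time, and none of those steps is needed. The idea of studying the cost first goes back to MacQueen~\cite{MacQueen}, and the closest argument we know is that of Mairal et al.~\cite{MBPS,Mairal} for online learning. We use no result of~\cite{AF}.

We work under the hypotheses of~\cite{AF}, and with the notion of critical point used in the proof given there. That notion refers to a functional of both the positions and the partition of the workspace, and so does the alternative between saddle point and local minimum. It allows two limit positions to coincide. Some further assertions made in~\cite{AF} in the course of the argument are not proved here; they are listed in Remarks~\ref{rem:points} and~\ref{rem:saddle}.

Section~\ref{sec:setup} sets up the model and Section~\ref{sec:policies} recalls the policies. Section~\ref{sec:analysis} contains the proof, which ends with Theorem~\ref{thm:main}, and a comparison with related work. Section~\ref{sec:conclusions} concludes.

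\section{Problem Formulation}\label{sec:setup}
Let $\varphi$ be a probability density on a convex workspace $\Omega\subset\reals^2$, such that $\{\varphi>0\}$ is bounded and convex, and let $\cQ$ be the closure of this set. Targets $e_1,e_2,\ldots$ are drawn independently from $\varphi$. They appear at the times $t_1<t_2<\cdots$ of an independent Poisson process of rate $\lambda$.

There are $m$ agents of unit speed, which start from given positions with no target outstanding. A target is served when an agent reaches it. We write $a_n$ for the agent that serves $e_n$, and $T_n$ for the time $e_n$ waits. The \emph{system time} is the long-run value of the average wait
$$A_n=\frac1n\sum_{k=1}^nT_k .$$

The policies below keep the agents in the convex hull $\cE$ of $\cQ$ and the initial positions. We choose units of length and time so that $\cE$ has diameter $1$. For a configuration $p=(p_1,\ldots,p_m)$, put
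$$d(q,p)=\min_i\|q-p_i\|,\qquad \cH(p)=\int d(q,p)\,\varphi(q)\,dq .$$
The \emph{multi-median function} $\cH$ is continuous, and its minimum $h_*$ on $\cE^m$ is positive. The Voronoi region of agent $i$ is $\cV_i(p)=\{q:\|q-p_i\|=d(q,p)\}$.

\section{The two control policies}\label{sec:policies}
The \emph{reference point} of an agent is the point minimizing the sum of the distances to the targets that it has served. If there are several minimizers, the one nearest to the agent is taken. In particular, an agent that has served nothing is at its reference point.
\begin{enumerate}
\item Under the \emph{no-communication policy}, each agent heads for the nearest outstanding target. If there is none, it goes to its reference point and stops there.
\item The \emph{sensor-based policy} is the same, except that an agent that has served at least one target disregards the targets outside its current Voronoi region.
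\end{enumerate}
These are the rules as described in words in \cite[Section 3]{AF}. Ties are broken in a fixed way, and, as there, the existence of the resulting trajectories is part of the model. Everything below applies to both policies.

\section{Analysis in light load}\label{sec:analysis}

\subsection{Overview of the dynamics}
The limiting configurations will be the generators of the median Voronoi tessellations of~\cite{AF}.

\begin{definition}[Median configuration]
A configuration $p\in\cQ^m$ is a \emph{median configuration} if each $p_i$ minimizes $x\mapsto\int_{\cV_i(p)}\|x-q\|\,\varphi(q)\,dq$. We denote by $\cC$ the set of values of $\cH$ at median configurations.
\end{definition}

The argument has three steps.
\begin{enumerate}
\item For small $\lambda$, most targets find the agents at rest and are served before the next one appears.
\item If all targets do so, the next expected wait is at most the average past wait, up to sampling error. This makes both quantities converge.
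\item When the two quantities are close, the agents are close to a median configuration.
\end{enumerate}
Besides laws of large numbers and martingale convergence, we use the conditional Borel--Cantelli lemma~\cite{Williams}: if events $B_n$ are adapted to a filtration $(\cF_n)$, then almost surely infinitely many of them occur whenever $\sum_n\Pr[B_n\mid\cF_{n-1}]=\infty$.

Feed the arrival times to an auxiliary single-server queue with constant service time $2$. Its departure times are $s_n=\max(t_n,s_{n-1})+2$, with $s_0=0$. Call a target \emph{isolated} if it is the only customer in its busy period. This property depends on the arrival times alone. By the \emph{zero-load limit}, written $\lambda=0$, we mean the system in which every target is isolated, say with $t_n=2n$.

\begin{proposition}\label{prop:queue}
Let $0\le\lambda<1/2$. An isolated target finds no other target outstanding and all agents at their reference points. Moreover, almost surely,
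\begin{equation}\label{eq:rare}
\limsup_{n\to\infty}\frac1n\sum_{k\le n,\ k\text{ not isolated}}(1+T_k)\le\beta(\lambda):=\frac{24\lambda}{(1-2\lambda)^3}.
\end{equation}
\end{proposition}
\begin{proof}
Consider a closest pair formed by an agent and an outstanding target. The target is in the agent's Voronoi region, so the agent is heading for a target at this minimal distance. The minimal distance thus decreases at unit rate, and arrivals can only lower it. Hence the time $c_n$ of the $n$-th service satisfies $c_n\le\max(t_n,c_{n-1})+1$, and by induction $c_n\le s_n-1$. One more unit of time brings all agents to their reference points, so every busy period ends with the system empty and at rest.

A busy period with $b\ge2$ customers lasts for a time $2b$, and contributes at most $b(1+2b)\le6b(b-1)$ to the sum in \eqref{eq:rare}. For $\lambda>0$ the sizes $b$ are independent copies of the total progeny of a branching process with Poisson$(2\lambda)$ offspring. This has mean $1/(1-2\lambda)$ and variance $2\lambda/(1-2\lambda)^3$, so $\Ex[6b(b-1)]\le\beta(\lambda)$. The first $n$ targets belong to the first $n$ busy periods, and the strong law gives \eqref{eq:rare}.
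\end{proof}

Let $\cF_n$ be generated by $e_1,\ldots,e_n$ and by all the arrival times. Define
$$G_n(x)=\sum_{k=1}^n\|e_k-x_{a_k}\|,\qquad S_n=\min_{x\in(\reals^2)^m}G_n(x).$$
When target $n+1$ is isolated, let $p(n)$ be the configuration that it finds. Then $p(n)$ is $\cF_n$-measurable and minimizes $G_n$, and a nearest agent serves the target. Hence
\begin{equation}\label{eq:step}
T_{n+1}=d(e_{n+1},p(n)),\qquad \Ex[T_{n+1}\mid\cF_n]=\cH(p(n)),\qquad S_{n+1}\le S_n+T_{n+1},
\end{equation}
the last by evaluating $G_{n+1}$ at $p(n)$. For any target, $S_{n+1}\le S_n+1$.

Agents that start outside $\cQ$ cause no difficulty, because
\begin{equation}\label{eq:enter}
\max_i\dist(p_i(n),\cQ)\to0\qquad\text{a.s.}
\end{equation}
Indeed, an agent that has served a target rests in $\cQ$. An agent that never serves one heads for a point of $\cQ$ whenever a target is outstanding, and otherwise stands still. By convexity, its distance $f$ to $\cQ$ satisfies $\dot f\le-f$ while it moves. It moves for an infinite total time, since there are infinitely many isolated targets, and each waits at least $h_*/2$ with conditional probability at least $h_*/2$.

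\subsection{Convergence of the waiting times}
The sampling error will be measured by
$$\Delta_{n,l}=\sup_f\Big|\frac1{l-n}\sum_{k=n+1}^lf(e_k)-\int f(q)\varphi(q)\,dq\Big|,\qquad n<l,$$
where $f$ ranges over the $1$-Lipschitz functions $\cE\to[0,1]$. These include $d(\cdot,p)$ for every $p\in\cE^m$.

\begin{lemma}\label{lem:sample}
$\Ex[\Delta_{n,n+j}]\le4j^{-1/4}$, and $\Delta_{0,j}\to0$ almost surely.
\end{lemma}
\begin{proof}
Cover $\cE$ by $r^2$ square cells of side $1/r$. Replacing $f$ by its infimum on each cell shows that $\Delta_{n,n+j}$ is at most $\sqrt2/r$ plus the sum, over the cells, of the absolute difference between empirical frequency and probability. For fixed $r$ and $n$ this sum tends to zero almost surely. Its mean is at most $r/\sqrt j$, by Cauchy--Schwarz. Take $r=\lceil j^{1/4}\rceil$.
\end{proof}

In the rest of this subsection $\lambda=0$. The basic inequality is that, for all $n<l$,
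\begin{equation}\label{eq:key}
\sum_{k=n+1}^ld(e_k,p(l))\;\le\;G_l(p(l))-G_n(p(l))\;\le\;S_l-S_n\;\le\;\sum_{k=n+1}^lT_k .
\end{equation}
The three steps use, in order, the definition of $d$, the minimality of $p(l)$ and of $S_n$, and \eqref{eq:step}. Writing $A_{n,l}$ for the average of $T_{n+1},\ldots,T_l$, we obtain
\begin{equation}\label{eq:next}
\cH(p(l))\le A_{n,l}+\Delta_{n,l}.
\end{equation}

\begin{proposition}\label{prop:average}
The average wait $A_n$ converges almost surely to a limit $L$. For all $n\ge0$ and $J\ge1$,
\begin{equation}\label{eq:restart}
\Ex[L\mid\cF_n]\le\frac1J\sum_{l=n}^{n+J-1}\Ex[\cH(p(l))\mid\cF_n]+4\sum_{j\ge J}j^{-5/4}.
\end{equation}
\end{proposition}
\begin{proof}
Fix $n$. By \eqref{eq:step} and \eqref{eq:next},
$$\Ex[A_{n,l+1}-A_{n,l}\mid\cF_l]=\frac{\cH(p(l))-A_{n,l}}{l-n+1}\le\frac{\Delta_{n,l}}{l-n}.$$
The right-hand sides are independent of $\cF_n$, and their means are at most $4(l-n)^{-5/4}$, which is summable. Subtracting their partial sums from $A_{n,l}\in[0,1]$ gives an $L^1$-bounded supermartingale. Hence $A_{n,l}$ converges almost surely as $l\to\infty$, and the limit $L$ does not depend on $n$. To get \eqref{eq:restart}, condition the displayed inequality on $\cF_n$ and sum over $l\ge n+J$.
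\end{proof}

Next we pass from the average wait to the expected wait of a single target. The reference points may jump, but a finite run of targets close to them holds them in place, and such runs keep occurring.

\begin{proposition}\label{prop:single}
$\cH(p(n))\to L$ almost surely.
\end{proposition}
\begin{proof}
Inequality \eqref{eq:next} with $n=0$ gives $\limsup\cH(p(l))\le L$. We prove the opposite bound.

First, a target $e$ with wait $T$ displaces each resting position by at most $2T$. For the serving agent, adding the two inequalities that express the optimality of its old position $x$ and of its new position $x'$ gives $\|e-x'\|\le\|e-x\|=T$. Any other agent travels at most $T$ and then goes to the nearest minimizer of its own sum of distances, and its old position is still a minimizer.

Fix $\varepsilon>0$. Choose $J$ so that the last term in \eqref{eq:restart} is at most $\varepsilon$. Then choose an integer $R$ so that $J/R+\rho\le\varepsilon$, where $\rho=3^{-mR}$. Put $N=n+mR$. Let $B_n\in\cF_N$ be the event that, of the targets $e_{n+1},\ldots,e_N$, the first $R$ fall within $\rho$ of $p_1(n)$, the next $R$ fall within $\rho$ of $p_2(n)$, and so on.

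Suppose $B_n$ occurs. If the waits of these targets so far add up to $\sigma$, the next one is at most $\rho+2\sigma$. Their total is therefore at most $3^{mR}\rho=1$. For $N\le l<N+J$, the right-hand side of \eqref{eq:key} is then at most $J$. Keeping on the left only the $R$ targets placed near $p_i(n)$, we get
$$d(p_i(n),p(l))\le J/R+\rho\le\varepsilon\qquad\text{for every }i,$$
so that $\cH(p(l))\le\cH(p(n))+\varepsilon$. By \eqref{eq:restart}, applied at $N$,
\begin{equation}\label{eq:pinned}
\Ex[L\mid\cF_N]\le\cH(p(n))+2\varepsilon\qquad\text{on }B_n .
\end{equation}

The discs of radius $\rho/2$ centered in the compact set $\cQ$ have $\varphi$-mass bounded away from zero. By \eqref{eq:enter}, $\Pr[B_n\mid\cF_n]$ is thus eventually bounded away from zero. Let $u$ be rational, and apply the conditional Borel--Cantelli lemma to the events $B_n\cap\{\cH(p(n))<u\}$, along each residue class of $n$ modulo $mR$. Almost surely, if $\cH(p(n))<u$ for infinitely many $n$, then $B_n$ occurs for infinitely many of those $n$. Since $\Ex[L\mid\cF_N]\to L$, inequality \eqref{eq:pinned} gives $L\le u+2\varepsilon$. Hence $L\le\liminf\cH(p(n))$.
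\end{proof}

\subsection{Convergence to median configurations}
The next statement is deterministic. A \emph{state} consists of points $e_1,\ldots,e_n\in\cQ$, labels $a_1,\ldots,a_n\in\{1,\ldots,m\}$, and a minimizer $p\in\cE^m$ of the corresponding function $G_n$. Its \emph{defect} is
$$\Delta_{0,n}+\max_i\dist(p_i,\cQ)+\max\{S_n/n-\cH(p),0\}.$$

\begin{proposition}\label{prop:median}
If the defects of a sequence of states tend to zero, then every limit point $\hat p$ of their configurations is a median configuration. Consequently, by compactness, $\dist(\cH(p),\cC)$ tends to zero with the defect, uniformly over all states.
\end{proposition}
\begin{proof}
Clearly $\hat p\in\cQ^m$. For each state, put mass $1/n$ on every point with label $i$. Along a subsequence on which the configurations tend to $\hat p$, these measures converge weakly to measures $\mu_i$, with $\sum_i\mu_i=\varphi\,dq$. Passing to the limit, $\hat p_i$ minimizes $x\mapsto\int\|x-q\|\,d\mu_i$, and
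$$\sum_i\int\|q-\hat p_i\|\,d\mu_i\le\cH(\hat p)=\sum_i\int d(q,\hat p)\,d\mu_i .$$
Since $\|q-\hat p_i\|\ge d(q,\hat p)$, the measure $\mu_i$ is carried by $\cV_i(\hat p)$. Voronoi regions of distinct points overlap in null sets. Therefore the restriction of $\varphi\,dq$ to $\cV_i(\hat p)$ is the sum of the $\mu_j$ with $\hat p_j=\hat p_i$. The point $\hat p_i$ is a minimizer for each of these measures, hence for their sum.
\end{proof}

\subsection{Efficiency}
Criticality is established in \cite[Proposition 14]{AF} through the functional
$$\cK(p,\cW)=\sum_i\int_{\cW_i}\|q-p_i\|\,\varphi(q)\,dq,$$
where $\cW$ is a measurable partition of $\cQ$ into $m$ parts, possibly empty. Note that $\cH(p)=\min_\cW\cK(p,\cW)$. A pair is critical in that sense if $\cK$ cannot be lowered by changing $p$ alone or $\cW$ alone.

\begin{proposition}\label{prop:critical}
Let $p$ be a median configuration, and let $\cW$ be its Voronoi partition, with ties given to the lowest index. Then $(p,\cW)$ is a critical point of $\cK$ with value $\cH(p)$, and it is a saddle point or a local minimum of $\cK$. If the points $p_i$ are distinct, then $\cH$ is differentiable at $p$ and $\nabla\cH(p)=0$.
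\end{proposition}
\begin{proof}
The partition $\cW$ minimizes $\cK(p,\cdot)$. Each $\cW_i$ is either empty or equal to $\cV_i(p)\cap\cQ$ up to a null set, so $p$ minimizes $\cK(\cdot,\cW)$. The part $\cW_1$ has positive mass because $p_1\in\cQ$. Hence $\cK$ is strictly convex in $p_1$, and the pair is not a local maximum. If the points are distinct, almost every $q$ has a unique nearest one, and dominated convergence gives $\nabla\cH(p)=\nabla_p\cK(p,\cW)=0$.
\end{proof}

Thus $\cC$ consists of critical values. The statement that the system time converges as $\lambda\to0$ involves two limits, and we treat both orders.

\begin{theorem}[Efficiency]\label{thm:main}
The following hold for the no-communication policy and for the sensor-based policy.
\begin{enumerate}
\item[(a)] In the zero-load limit, almost surely, the average wait $A_n$ and the expected wait $\cH(p(n))$ converge to the same critical value $L\in\cC$. Every limit point $\hat p$ of $p(n)$ is a median configuration with $\cH(\hat p)=L$. For $\lambda>0$ and any $N$, the waits and resting positions agree with those of the zero-load limit for the first $N$ targets, with probability at least $e^{-2\lambda N}$.
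\item[(b)] For every $\varepsilon>0$ there is $\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0)$,
$$\limsup_{n\to\infty}\dist(A_n,\cC)\le\varepsilon\qquad\text{a.s.}$$
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Propositions~\ref{prop:average} and~\ref{prop:single} give the common limit. Since $S_n/n\le A_n$, Lemma~\ref{lem:sample} and \eqref{eq:enter} show that the defect tends to zero, and Proposition~\ref{prop:median} applies. For $\lambda>0$, the first $N$ targets are isolated if $t_{k+1}-t_k\ge2$ for all $k\le N$, an event of probability $e^{-2\lambda N}$.

(b) By Proposition~\ref{prop:median}, choose $0<\eta\le\min(\varepsilon/3,h_*/2)$ such that a defect of at most $3\eta$ implies $\dist(\cH(p),\cC)\le\varepsilon/3$. Choose $\lambda_0<1/2$ with $\beta(\lambda_0)<\eta$. Put $h_n=\cH(p(n-1))$ if target $n$ is isolated, and $h_n=0$ otherwise, and let $U_n$ be the average of $h_1,\ldots,h_n$. By \eqref{eq:rare}, \eqref{eq:step}, and the strong law for bounded martingale differences, almost surely for all large $n$,
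\begin{equation}\label{eq:U}
|A_n-U_n|\le\eta,\qquad S_n/n+\Delta_{0,n}\le U_n+\eta,\qquad U_n\ge h_*-\eta\ge\eta .
\end{equation}

Let $O=\{u:\dist(u,\cC)>2\varepsilon/3\}$. We claim that, for large $n$,
$$U_n\in O\quad\Longrightarrow\quad h_{n+1}\le U_n-\eta .$$
If target $n+1$ is not isolated, this follows from $U_n\ge\eta$. If it is isolated, then
$$h_{n+1}=\cH(p(n))\le S_n/n+\Delta_{0,n}\le U_n+\eta .$$
Suppose also that $h_{n+1}>U_n-\eta$. By \eqref{eq:U} and \eqref{eq:enter} the defect is then at most $3\eta$, so $\dist(U_n,\cC)\le\eta+\varepsilon/3$ and $U_n\notin O$. This proves the claim.

Now $U_{n+1}-U_n=(h_{n+1}-U_n)/(n+1)$. So the steps of $U_n$ tend to zero, and eventually $U_n$ falls by at least $\eta/(n+1)$ whenever it is in $O$. Given $u\in O$, take $\gamma>0$ with $[u-2\gamma,u+2\gamma]\subset O$. A late visit to this interval must end by an exit from its lower end, because the harmonic series diverges. After that $U_n$ never exceeds $u-\gamma$, since its steps are smaller than $\gamma$ and it decreases inside the interval. Hence $U_n$ has no limit point in $O$, and $|A_n-U_n|\le\varepsilon/3$ completes the proof.
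\end{proof}

\begin{remark}\label{rem:points}
On the way to its theorem, \cite{AF} asserts that the reference points converge to a single configuration (Proposition 9) and that every agent serves infinitely many targets (Proposition 13). It also assumes that the limits are distinct (Proposition 10). We neither use these properties nor prove them in general. The argument given there for the first one infers convergence from vanishing increments, which is not sufficient.

In the zero-load limit, all three do hold if some limit point $\hat p$ has distinct coordinates and is isolated among the median configurations. Indeed, along any sequence with $p(n)\to\hat p$, the measures $\mu_i$ of Proposition~\ref{prop:median} are the restrictions of $\varphi\,dq$ to the regions $\cV_i(\hat p)$, and have unique medians. One more target does not change the $\mu_i$, so $p(n+1)\to\hat p$ as well. As $\hat p$ is isolated among the limit points, the whole sequence converges to it. Agent $i$ then serves a positive fraction of the targets.
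\end{remark}

\begin{remark}\label{rem:saddle}
In~\cite{AF} the absence of local maxima is checked for $\cK$ and then asserted for $\cH$. We prove it for $\cK$ only, and do not exclude convergence to a local maximum of $\cH$. The transfer is not valid, as the following example shows.

Let $p_1$ be the center of an equilateral triangle with vertices $p_2,p_3,p_4$, inside a large disc $\cQ$, and let $\Gamma$ be the union of the Voronoi edges. Take $\varphi$ proportional to $\dist(q,\Gamma)^{-1/2}$ plus a bounded nonnegative term that makes $p$ a median configuration. Then $\cK(p+v,\cW)=\cH(p)+O(\|v\|^2)$. The edge between $p_i$ and $p_j$ is fixed to first order only if $v_j$ is the mirror image of $v_i$. If all edges are fixed, going around the three vertices of $\cV_1(p)$ forces $v_1$ to be parallel to three different lines, and so $v=0$. Thus every small $v\ne0$ moves some edge by an amount of order $\|v\|$. Reassigning the swept strip lowers $\cK$ by at least a constant times $\|v\|^{3/2}$, and $p$ is a strict local maximum of $\cH$.
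\end{remark}

\subsection{A comparison with arguments from clustering and online learning}
In the zero-load limit the policies are a median version of MacQueen's sequential clustering algorithm, for which he proved convergence of the cost by a martingale argument~\cite{MacQueen}. Inequality \eqref{eq:key} is a form of the ``be the leader'' inequality of online learning~\cite{KV}. The convergence in Proposition~\ref{prop:average} is an instance of the almost-supermartingale method of Robbins and Siegmund~\cite{RS}, and the grid estimate in Lemma~\ref{lem:sample} is classical~\cite{Dudley}.

The comparison of a minimized surrogate cost, here $S_n/n$, with the true cost is the method of Mairal et al.~\cite{MBPS,Mairal}. Their results require strongly convex surrogates with smooth error, which give a bound on the steps of the iterates. Lyu~\cite{Lyu} relaxes strong convexity by regularizing the algorithm. Sums of distances are neither smooth nor strongly convex, so these results do not apply here. In our proof, the use of \eqref{eq:key} on every window of targets takes the place of the bound on the steps. Dasgupta, Mahajan and So~\cite{DMS} point out the obstacle of rare large jumps for online $k$-means, and also combine events of constant probability with the Borel--Cantelli lemma.

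Le Ny and Pappas~\cite{LP} and Cardot, C\'enac and Monnez~\cite{CCM} obtain convergence to critical points of $\cH$ for a different rule, in which the nearest point takes a stochastic gradient step of prescribed length. For that rule, \cite{LP} also excludes coincident limit points.

\section{Conclusions}\label{sec:conclusions}
The light-load efficiency of the two policies comes from the fact that the current resting positions would have served any block of the most recent targets at least as well as those targets were actually served. No differentiability or boundedness of the density is needed, nor any estimate on the sensitivity of a Fermat--Torricelli point beyond the triangle inequality. It would be interesting to decide whether, for an arbitrary density, the reference points always converge, remain apart, and avoid local maxima of the multi-median function.

\begin{thebibliography}{99}
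\bibitem{AF} A.~Arsie and E.~Frazzoli. Efficient routing of multiple vehicles with no communications. arXiv:math/0609624, 2006. All statement numbers and comparisons refer to this version.
\bibitem{ASF} A.~Arsie, K.~Savla, and E.~Frazzoli. Efficient routing algorithms for multiple vehicles with no explicit communications. \emph{IEEE Trans. Automatic Control}, 54(10):2302--2317, 2009.
\bibitem{BvR} D.~J. Bertsimas and G.~J. van Ryzin. Stochastic and dynamic vehicle routing in the Euclidean plane with multiple capacitated vehicles. \emph{Operations Research}, 41(1):60--76, 1993.
\bibitem{CCM} H.~Cardot, P.~C\'enac, and J.-M. Monnez. A fast and recursive algorithm for clustering large datasets with $k$-medians. arXiv:1101.4179, 2011.
\bibitem{DMS} S.~Dasgupta, G.~Mahajan, and G.~So. Convergence of online $k$-means. arXiv:2202.10640, 2022.
\bibitem{Dudley} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40:40--50, 1969.
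\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}, 71(3):291--307, 2005.
\bibitem{LP} J.~Le Ny and G.~J. Pappas. Adaptive algorithms for coverage control and space partitioning in mobile robotic networks. arXiv:1011.0520, 2010.
\bibitem{Lyu} H.~Lyu. Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates. arXiv:2201.01652, 2022.
\bibitem{MacQueen} J.~MacQueen. Some methods for classification and analysis of multivariate observations. In \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol.~1, pages 281--297, 1967.
\bibitem{Mairal} J.~Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. arXiv:1306.4650, 2013.
\bibitem{MBPS} J.~Mairal, F.~Bach, J.~Ponce, and G.~Sapiro. Online learning for matrix factorization and sparse coding. \emph{J. Mach. Learn. Res.}, 11:19--60, 2010.
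\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.
\bibitem{Williams} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.
\end{thebibliography}

\end{document}
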